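# Fast Rates in Pairwise Online Local Learning: A Dichotomy for Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A forecaster who must say how likely two people are to be friends, or one team is to beat another, would like to do as well as the best assignment of hidden types to all $n$ participants. Finding that assignment is often NP-hard. Christiano (2014b) pointed out that local prediction can be easy anyway, and asked how far this extends. For pairs of items and a constant number of types, computation appears to cost nothing: semidefinite programming attains the optimal regret $\mathcal O(\sqrt{nT})$ over $T$ rounds. But that rate is optimal for *linear* payoffs. When the predictions are probabilities, scored by log loss or square loss, an exponential-time forecaster has regret $\mathcal O(n)$ for every $T$. Can this *fast rate* also be had without global inference?

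We answer this question for semidefinite relaxations and every fixed table of probabilities in $(0,1)$. The answer depends only on whether the table has a $2\times2$ submatrix with exactly three equal entries.

If it has none, we give a polynomial-time forecaster with regret $n\,\mathrm{polylog}(nT)$. If it has one, no forecaster achieves such regret against *any* semidefinite relaxation of polynomial, or even quasi-polynomial, size. In fact the slow rate $\sqrt{nT}$ is then nearly optimal against all such relaxations, for horizons $T=n^{1+\gamma}$ with $\gamma$ small. For example, the planted partition model has fast rates with two communities, and loses them in this sense with three.

The lower bound is unconditional but concerns relaxations. For arbitrary efficient algorithms we give evidence in the form of a low-degree lower bound.

## 2. Problem statement

Let $\mathcal U$ be a set of $n$ items and $\mathcal L$ a set of $k$ labels, and fix a table $f:\mathcal L\times\mathcal L\to(0,1)$. In each round $t=1,\dots,T$:

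- Nature presents an ordered pair $(i_t,j_t)$ of distinct items.
- The forecaster announces a probability $q_t$.
- Nature reveals $y_t\in\{0,1\}$, and the forecaster pays $\mathrm{loss}(q_t,y_t)$.

The loss is either $(q-y)^2$ or $-\log(1-|q-y|)$. Nature may be adaptive, and $T\ge2$ is known. The regret against labelings is
$$\sum_{t}\mathrm{loss}(q_t,y_t)-\min_{\ell:\mathcal U\to\mathcal L}\sum_t \mathrm{loss}\big(f(\ell(i_t),\ell(j_t)),y_t\big).$$
Implied constants may depend on $k$ and $f$.

A *semidefinite relaxation of size $N$* is the intersection $\mathcal K$ of an affine space with the cone of $N\times N$ positive semidefinite (PSD) matrices, together with affine maps $\mu_{ij}$ from $\mathcal K$ to distributions on $\mathcal L^2$. For each labeling $\ell$ there must be a matrix $B_\ell\in\mathcal K$ such that every $\mu_{ij}(B_\ell)$ is the point mass at $(\ell(i),\ell(j))$. Level $R$ of the Lasserre hierarchy is an example, with $N=n^{\mathcal O(R)}$.

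The *regret against $\mathcal K$* replaces the minimum above by
$$\inf_{Y\in\mathcal K}\sum_t\mathbb E_{(a,b)\sim\mu_{i_tj_t}(Y)}\,\mathrm{loss}(f(a,b),y_t).$$
It is at least the regret against labelings.

Our algorithm competes with the following relaxation $\mathcal A$ of polynomial size. An element is a consistent family $\tilde{\mathbb P}$ of distributions on the labels of sets of at most three items. For every item $u$ and label $c$, the matrix
$$\big(\tilde{\mathbb P}[\ell(i)=a,\ \ell(j)=b,\ \ell(u)=c]\big)_{(i,a),(j,b)}$$
is required to be PSD.

Say that $f$ has an *embedded AND* if there are labels with
$$f(a_0,b_0)=f(a_0,b_1)=f(a_1,b_0)\ne f(a_1,b_1).$$

**Theorem 1** *If $f$ has no embedded AND, a deterministic forecaster running in time $\mathrm{poly}(n,T)$ has regret $\mathcal O(n\log^2n\log^3T)$ against $\mathcal A$, and hence against labelings.*

**Theorem 2** *Suppose $f$ has an embedded AND. For all $\varepsilon>0$ and $C\ge1$ there is $\gamma_0>0$ such that the following holds for each $\gamma\in(0,\gamma_0]$, all sufficiently large $n$, and all $T\ge n^{1+\gamma}$. There is a sequence of pairs, with i.i.d. outcomes, on which every forecaster has expected regret at least*
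$$n^{1+\gamma(1/2-\varepsilon)}$$
*against every semidefinite relaxation of size at most $\exp(\log^C n)$.*

At $T=n^{1+\gamma}$ this bound equals $\sqrt{nT}\,(n/T)^{\varepsilon}$. A closely related construction bears on forecasters that compete only with true labelings.

**Theorem 3** *With the assumptions and parameters of Theorem 2, there are a sequence of pairs, an i.i.d. distribution of outcomes, and a planted distribution of outcomes with likelihood ratio $\nu$, such that:*

1. *The projection of $\nu-1$ onto polynomials of degree at most $\log^Cn$ has $L^2$ norm $o(1)$.*
2. *Any deterministic forecaster whose regret against labelings is always at most $n^{1+\gamma(1/2-\varepsilon)}$ yields, from a single run, a test that distinguishes the two distributions with error $o(1)$.*

The first property is commonly used as evidence that a testing problem is computationally hard [Kunisky et al. (2019)]. It is not a proof of hardness, and we do not have a reduction from a standard assumption.

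## 3. Existing work and semidefinite programming

Aggregating over all $k^n$ labelings gives regret $\mathcal O(n\log k)$ for both losses [Vovk (1990)]. The efficient algorithms of Hazan et al. (2012), Christiano (2014a) and Awasthi et al. (2015) treat linear payoffs and compete with semidefinite relaxations. By Jensen's inequality, the last two give regret $\mathcal O(\sqrt{nT})$ in our problem for every table. Theorem 2 nearly matches this.

Earlier obstructions for local learning need either tuples of at least three items [Christiano (2014b)] or a growing number of labels [Awasthi et al. (2015)]. The low-degree barrier for graphon estimation in Luo and Gao (2024) also concerns the number of labels. Ours appears with pairs and two labels, and comes from the choice of which pairs are queried. Computational barriers to fast rates are known in other problems, including sparse regression [Zhang et al. (2014)] and noisy halfspaces [Diakonikolas et al. (2023)]. Our condition on $f$ is the "imbedded OR" condition from secure computation [Kilian (1991)].

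Our algorithm uses Christiano's log-determinant regularizer with the local-norm analysis of Abernethy et al. (2008). It also needs an online decomposition of the query graph, in the spirit of Räcke (2002). We analyze this with an entropy potential like that of Khandekar et al. (2007). Our treatment of predictions outside the allowed interval is a variant of a reduction of Cutkosky and Orabona (2018).

The main ingredient of the lower bound is a graph with very many large, unusually sparse induced subgraphs, two of which almost never share a short cycle. Geometric graphs with large induced matchings [Alon et al. (2012)] are a precursor. We use level sets of a random polynomial to keep the subgraph hidden.

To pass from this construction to relaxations we use pseudo-calibration [Barak et al. (2016)]. Links between low-degree tests and convex relaxations were developed by Hopkins et al. (2017) and, for general linear programs, by Brown-Cohen and Raghavendra (2019). Approximating PSD-valued functions by low-degree squares goes back to Lee et al. (2015). Exponential lower bounds for general semidefinite programs have recently appeared [Kothari and Lin (2026); arXiv:2612.35578]. We claim no priority for this kind of transfer, and we prove the version that we need in Lemma 8.

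## References

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In *FOCS*, 2016.

J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911, 2019.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014a.

P. Christiano. Open problem: Online local learning. In *COLT*, 2014b.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

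I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *COLT*, 2023.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer. The power of sum-of-squares for detecting hidden structures. In *FOCS*, 2017.

R. Khandekar, S. Khot, L. Orecchia, and N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.

J. Kilian. A general completeness theorem for two-party games. In *STOC*, 1991.

P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

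D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

V. Vovk. Aggregating strategies. In *COLT*, 1990.

Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.

## 4. Appendix

### 4.1. Online gambling and other examples

Suppose a gambler quotes odds on matches and is compared with models in which the higher-ranked team wins with probability $3/4$. The table is $f(a,b)=\frac12+\frac14\operatorname{sign}(a-b)$. Rows $2,4$ and columns $1,3$ form an embedded AND, so Theorem 2 applies with only four tiers of teams.

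In the planted partition model, $f(a,b)$ takes one value if $a=b$ and another if $a\ne b$. With two labels Theorem 1 applies, although finding the best labeling includes the max-cut problem. With three labels, rows $1,2$ and columns $1,3$ form an embedded AND.

Theorem 1 also covers every table whose rows have no repeated entries. An example is $f(a,b)=g(a-b \bmod k)$ with $g$ injective.

### 4.2. An algorithm for tables with no embedded AND

Curvature of the loss pays for the cost of learning in rounds where the forecast is far from the benchmark's value. The difficult rounds are those where both are close to one value $v$ of the table. Without an embedded AND, the event $f=v$ says that two items have the same "color." We first split the queries into pieces in which most items share the color of one anchor item.

**Lemma 4** *Let $V$ have $2n$ vertices. In each of $T$ rounds, an edge $(i_t,j_t)$ arrives, an algorithm assigns fractions $\phi_{t,P}\ge0$ of it to pieces $P$, with $\sum_P\phi_{t,P}\le1$, and then a weight $\omega_t\in[0,1]$ is revealed. Let $V_P$ be the set of endpoints of edges with $\phi_{t,P}>0$, and let $h=\log(2n)$.*

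*There is an efficient deterministic algorithm in which each piece has an anchor $u_P\in V$ and a capacity $\sigma_P\ge\max_t\phi_{t,P}$, both fixed in advance, and:*

*(a) $\sum_t\omega_t(1-\sum_P\phi_{t,P})\le32nh$.*

*(b) $\sum_P\sigma_P|V_P|=\mathcal O(nh\log T)$.*

*(c) For every pseudometric $d$ on $V$,*
$$\sum_{t,P}\omega_t\phi_{t,P}\big(d(i_t,u_P)+d(j_t,u_P)\big)\le16h\log_2T\sum_t\omega_t\,d(i_t,j_t).$$

**Proof** There is a level $l\ge0$ whenever $W_l:=2^{-l}T\ge32nh$, so there are at most $\log_2T$ levels. Put $\eta_l=16nh/W_l\le\frac12$ and $\kappa=1/(16h)$. At each level, each vertex $i$ keeps a distribution $\pi_i$ on $V$, initially the point mass $e_i$.

The whole of each edge enters level $0$. Suppose a fraction $x$ of the edge $(i,j)$ reaches level $l$. For each $u$ with $\min(\pi_i(u),\pi_j(u))>0$, let $s\ge0$ be the integer for which this minimum lies in $(2^{-s-1},2^{-s}]$. Assign $x$ times this minimum to the piece $(l,u,s)$, which has anchor $u$ and capacity $2^{-s}$.

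The remaining fraction is $x\delta$, where $\delta$ is the total variation distance between $\pi_i$ and $\pi_j$. It passes to the next level, or is left unassigned if there is none. Once $\omega_t$ is known, put $w=\omega_tx$ and update
$$\pi_i\leftarrow(1-\eta_lw-\kappa\eta_lw)\,\pi_i+\eta_lw\,\frac{\pi_i+\pi_j}2+\kappa\eta_lw\,e_i,$$
and simultaneously update $\pi_j$ in the same way.

We show by induction that $\sum_tw\le W_l$ at level $l$. This is clear for $l=0$. By concavity of entropy and Pinsker's inequality, an update increases the sum of the entropies of the $\pi_i$ by at least $\eta_lw(\delta^2-2\kappa h)$. That sum lies in $[0,2nh]$, so
$$\sum_tw\delta^2\le 2nh/\eta_l+2\kappa hW_l=W_l/4.$$
By Cauchy–Schwarz, $\sum_tw\delta\le W_l/2$. This completes the induction and proves (a).

An update adds total mass at most $4\eta_lw$ to the two distributions. Hence
$$\sum_{i,u}\max_t\pi_i(u)\le2n+4\eta_lW_l=\mathcal O(nh).$$
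For fixed $l,i,u$, the capacities of the pieces $(l,u,s)$ containing $i$ sum to at most $4\max_t\pi_i(u)$. This proves (b).

For (c), let $\psi_i=\sum_u\pi_i(u)d(i,u)$. By the triangle inequality, an update increases $\psi_i+\psi_j$ by at most $\eta_lw\,[d(i,j)-\kappa(\psi_i+\psi_j)]$. Since $\sum_i\psi_i$ starts at zero and stays nonnegative,
$$\sum_tw(\psi_{i_t}+\psi_{j_t})\le\kappa^{-1}\sum_tw\,d(i_t,j_t).$$
The left side bounds the contribution of level $l$ to (c). Summing over levels finishes the proof. ■

Write $f_t=f(\ell(i_t),\ell(j_t))$, and write $\tilde{\mathbb E}$ for expectation under $\tilde{\mathbb P}\in\mathcal A$.

**Lemma 5** *Suppose $f$ has no embedded AND. Fix a value $v$ of $f$ and a constant $\kappa_0\in(0,1]$. There is an efficient algorithm that in each round sees $(i_t,j_t)$, outputs $q_{t,v}\in\mathbb R$, and then receives $\omega_t\in[0,1]$ and $g_t\in[-1,1]$, such that for all $\tilde{\mathbb P}\in\mathcal A$,*
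$$\sum_t\omega_tg_t\,(q_{t,v}-\tilde{\mathbb E}f_t)\le\kappa_0\sum_t\omega_t\,\tilde{\mathbb P}[f_t\ne v]+\mathcal O(n\log^2n\log^3T).$$

**Proof** Form the bipartite graph on rows and columns of $f$ whose edges are the entries equal to $v$. Since there is no embedded AND, each component is complete bipartite. Call the components *colors*; there are at most $2k$ of them. Then $f(a,b)=v$ exactly when row $a$ and column $b$ have the same color.

Let $V$ contain a row copy and a column copy of each item. Regard $i_t$ as a row copy and $j_t$ as a column copy. Each index $(i,a)\in V\times\mathcal L$ has a color, so a labeling colors $V$. Let $d(i,j)$ be the probability under $\tilde{\mathbb P}$ that $i$ and $j$ receive different colors. This is a pseudometric, because any three items have a joint distribution. Moreover $d(i_t,j_t)=\tilde{\mathbb P}[f_t\ne v]$.

Run the algorithm of Lemma 4. Let $\mathcal M$ be the set of PSD matrices indexed by $V\times\mathcal L$ with diagonal entries at most 1. Define
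$$H_t(M)=\sum_{a,b}(f(a,b)-v)\,M_{(i_t,a),(j_t,b)}.$$
For a color $c$, let $R_{t,c}(M)$ be the sum of the diagonal entries of $M$ at those indices $(i_t,a)$ and $(j_t,b)$ whose color is not $c$. Put $\kappa_1=\kappa_0/(16h\log_2T)$ and $\eta=\kappa_1/(18k^4)$.

For each piece $P$ and color $c$ we run a separate learner, with weights $w_t=\omega_t\phi_{t,P}/\sigma_P\le1$:
$$C_t=w_t\,(g_tH_t+\kappa_1R_{t,c}),\qquad M_t=M_t^{P,c}=\operatorname*{argmin}_{M\in\mathcal M}\ \eta\sum_{s<t}C_s(M)-\log\det M.$$
The output is
$$q_{t,v}=v+\sum_{P,c}\phi_{t,P}\,H_t(M_t^{P,c}).$$
Only polynomially many pieces are used. Computing each output to accuracy $1/T$ takes polynomial time and changes the bound by $\mathcal O(1)$, so we analyze the exact minimizers.

*Stability of one learner.* Identify linear functionals with symmetric matrices, and let $\|C\|_t=\|M_t^{1/2}CM_t^{1/2}\|_F$. The functional that reads entry $(x,x')$ has norm at most $\sqrt{(M_t)_{xx}(M_t)_{x'x'}}$. The functional $C_t$ reads at most $3k^2$ entries. Each has an index whose color is not $c$, because $f(a,b)=v$ when both colors are $c$. Therefore
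$$\|C_t\|_t\le3k^2w_t\min\Big(1,\sqrt{R_{t,c}(M_t)}\Big).$$

Let $X=M_t^{-1/2}(M_{t+1}-M_t)M_t^{-1/2}$. Adding the first-order optimality conditions at $M_t$ and $M_{t+1}$ gives
$$\frac{\|X\|_F^2}{1+\|X\|_F}\le\operatorname{tr}X^2(I+X)^{-1}\le\eta\,C_t(M_t-M_{t+1})\le\eta\|C_t\|_t\|X\|_F.$$
Since $\eta\|C_t\|_t\le\frac12$, we get $\|X\|_F\le2\eta\|C_t\|_t$. Hence
$$C_t(M_t-M_{t+1})\le2\eta\|C_t\|_t^2\le\kappa_1w_tR_{t,c}(M_t).\tag{1}$$

*Regret of one learner.* By Hadamard's inequality $M_1=I$. The standard follow-the-leader induction gives, for every positive definite $M'\in\mathcal M$,
$$\sum_tC_t(M_{t+1}-M')\le-\eta^{-1}\log\det M'.$$
Given $M^*\in\mathcal M$, take $M'=(1-1/T)M^*+I/T$ on the block $V_P\times\mathcal L$, and the identity elsewhere. Then $-\log\det M'\le k|V_P|\log T$. Adding (1) cancels the terms $R_{t,c}(M_t)$ and leaves
$$\sum_tw_tg_t\,H_t(M_t-M^*)\le\kappa_1\sum_tw_tR_{t,c}(M^*)+\mathcal O(|V_P|\log T/\kappa_1).\tag{2}$$

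*Summing over learners.* For the learner $(P,c)$ take
$$M^*_{(i,a),(j,b)}=\tilde{\mathbb P}[\ell(i)=a,\ \ell(j)=b,\ u_P\text{ has color }c].$$
This matrix is in $\mathcal M$ by the definition of $\mathcal A$. Summing over colors gives
$$\sum_cH_t(M^*)=\tilde{\mathbb E}f_t-v,\qquad\sum_cR_{t,c}(M^*)=d(i_t,u_P)+d(j_t,u_P).$$
Multiply (2) by $\sigma_P$ and sum over $P$ and $c$. By Lemma 4(c), the first terms on the right total at most $\kappa_0\sum_t\omega_t\tilde{\mathbb P}[f_t\ne v]$. By (b), the second terms total $\mathcal O(n\log^2n\log^3T)$. By (a), the unassigned fractions contribute $\mathcal O(n\log n)$. ■

**Proof of Theorem 1** We may assume that $f$ is not constant. Let $I=[\min f,\max f]$, and let $\Delta$ be the smallest gap between distinct values of $f$. On $I$, the loss has second derivative at least 1 in $q$, and first derivative bounded in absolute value by some $G\ge1$.

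Choose a continuous piecewise linear partition of unity $(\omega_v)$ on $I$, indexed by the values of $f$. We take $\omega_v(v)=1$ and interpolate across the middle third of each gap. If $\omega_v(q)>0$, then $q$ is at least $\Delta/3$ from every other value. So for every value $z$ of $f$,
$$\sum_v\omega_v(q)\mathbf 1[z\ne v]\le9(q-z)^2/\Delta^2.\tag{3}$$

Run Lemma 5 for each $v$, with $\kappa_0=\Delta^2/(18G)$. In round $t$, choose $q_t\in I$ that equals the point of $I$ nearest to
$$\bar q_t=\sum_v\omega_v(q_t)\,q_{t,v}.$$
Such a fixed point exists by the intermediate value theorem. It is easy to compute because the map is piecewise linear.

After seeing $y_t$, let $g$ be the derivative of $\mathrm{loss}(\cdot,y_t)$ at $q_t$. If $g(q_t-\bar q_t)\le0$, put $g_t=g/G$. Otherwise $q_t$ is an endpoint of $I$ and $g(q_t-z)\le0$ for all $z\in I$; in that case put $g_t=0$. In both cases $g(q_t-z)\le Gg_t(\bar q_t-z)$ for all $z\in I$. Pass $\omega_v(q_t)$ and $g_t$ to the algorithm for $v$.

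By strong convexity and (3),
$$\mathrm{loss}(q_t,y_t)-\tilde{\mathbb E}\,\mathrm{loss}(f_t,y_t)\le G\sum_v\omega_v(q_t)\Big[g_t(q_{t,v}-\tilde{\mathbb E}f_t)-\kappa_0\tilde{\mathbb P}[f_t\ne v]\Big].$$
Summing over $t$ and applying Lemma 5 proves the theorem. ■

### 4.3. Hidden sparse subgraphs

We place items at random points of Gaussian space and query nearby pairs. The hidden set consists of the left items where a random polynomial is large and the right items where it is very negative. An edge joining two such items is much rarer than the sizes of the two sets would suggest.

In the next lemma, integrals and operator norms refer to the standard Gaussian measure on $\mathbb R^{sm}$. We write $K[S,S']$ for the kernel that equals $K$ on $S\times S'$ and is zero elsewhere.

**Lemma 6** *For every integer $s\ge2$ and every $\varepsilon\in(0,1/8)$ there are $c_1,C_1>0$ such that the following holds whenever $\Lambda$ is sufficiently large and $\Lambda\le c_1m$. There is a kernel $K$ on $\mathbb R^{sm}$ with*
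$$0\le K\le e^{C_1m},\qquad \|K\|_{\rm op}\le1,\qquad \textstyle\iint K\ge\frac12,$$
*and there is a random pair of sets $(S,S')$, such that:*

*(i) $\Pr[w\in S,\ w'\in S']\ge e^{-(1+\varepsilon)\Lambda}$ whenever $K(w,w')>0$.*

*(ii) For two independent copies, with probability at least $1-e^{-c_1m^s}$,*
$$\big\|K[S_1\cap S_2,\ S_1'\cap S_2']\big\|_{\rm op}\le e^{-(2-\varepsilon)\Lambda}.$$

**Proof** In this proof, implied constants depend only on $s$. We choose $\sigma>0$ small in terms of $s$ and $\varepsilon$, and then $c_1$ small in terms of $s$ and $\sigma$. Put
$$\varrho=\sqrt{1-\sigma^2},\qquad\tau=\sigma\sqrt{s\Lambda/2}.$$

*The construction.* Write $w=(w^1,\dots,w^s)$ with $w^l\in\mathbb R^m$. Let $w'=\varrho w+\sigma g$, where $w$ and $g$ are independent standard Gaussians. The density of $(w,w')$ relative to an independent pair is
$$K_0(w,w')=\sigma^{-sm}\exp\Big(\frac{|w'|^2}2-\frac{|w'-\varrho w|^2}{2\sigma^2}\Big).$$
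This is a symmetric Markov kernel.

Call $(w,w')$ *typical* if, for every $l$, the numbers $|w^l|^2/m$, $|w'^l|^2/m$ and $\langle w^l,w'^l\rangle/m$ are within $m^{-1/3}$ of $1$, $1$ and $\varrho$ respectively. Let $K$ be $K_0$ restricted to typical pairs. These have probability $1-o(1)$, and both points lie in the ball $\Omega$ of radius $2\sqrt{sm}$. This gives the three stated properties of $K$.

Let $G$ be an $s$-linear form on $\mathbb R^m$ with independent standard Gaussian coefficients. Call $G$ *tame* if its maximum on unit vectors is at most $C_s\sqrt m$. For a suitable $C_s$, a union bound over $\frac1{2s}$-nets shows that $G$ is tame with probability at least $1-e^{-m}$. Condition on this event, and set
$$Z(w)=m^{-s/2}G(w^1,\dots,w^s),\qquad S=\{w\in\Omega:Z(w)\ge\tau\},\qquad S'=\{w\in\Omega:Z(w)\le-\tau\}.$$

*Proof of (i).* Fix a typical pair. Before conditioning, $(Z(w),Z(w'))$ is Gaussian with variances $1+o(1)$ and covariance $\varrho^s+o(1)$. Integrating its density over a unit square at $(\tau,-\tau)$ gives probability at least
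$$\exp\Big(-(1+o(1))\frac{\tau^2}{1-\varrho^s}\Big)=\exp\big(-(1+\mathcal O(\sigma^2)+o(1))\Lambda\big).$$
Conditioning subtracts at most $e^{-m}$, which is negligible because $\Lambda\le c_1m$.

*Proof of (ii).* Let $P=Z_1+Z_2$. By a chi-square tail bound, the sum of the squared coefficients of $G_1+G_2$ is at most $(2+\sigma)m^s$, except with probability $e^{-c_1m^s}$. Here conditioning on tameness costs at most a factor 4, which we absorb into $c_1$. Fix such a pair. For a Gaussian $w$ we then have $\mathbb E|\nabla P(w)|^2\le s(2+\sigma)$. Tameness gives $\|\nabla^2P\|_{\rm op}=\mathcal O(m^{-1/2})$ on the ball $2\Omega$.

Let $\Pi$ be the nearest-point projection onto $\Omega$. The function $|\nabla P(\Pi w)|$ is $\mathcal O(m^{-1/2})$-Lipschitz, and by homogeneity it is at most $|\nabla P(w)|$. Gaussian concentration therefore shows that
$$D=\big\{w\in\Omega:|\nabla P(w)|>\sqrt{s(2+\sigma)}+\sigma\big\}$$
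has measure at most $e^{-c\sigma^2m}$, where $c>0$ depends only on $s$.

By Gaussian hypercontractivity, $K_0$ is a contraction from $L^2$ to $L^q$ for $q=1+\varrho^{-2}$. Since $\frac12-\frac1q\ge\sigma^2/4$, Hölder's inequality gives
$$\|\mathbf 1_DK_0\|_{\rm op}=\|K_0\mathbf 1_D\|_{\rm op}\le e^{-c\sigma^4m/4}.\tag{4}$$

Now fix $w\in(S_1\cap S_2)\setminus D$, so that $P(w)\ge2\tau$. Every point $\varrho w+\sigma\Pi g$ lies in $2\Omega$ and within distance $4\sigma\sqrt{sm}$ of $w$. So the function $\psi(g)=P(\varrho w+\sigma\Pi g)$ has Lipschitz constant at most $\sigma(\sqrt{2s}+\mathcal O(\sigma))$.

By multilinearity, $\mathbb E\,P(\varrho w+\sigma g)=\varrho^sP(w)$. Replacing $g$ by $\Pi g$ changes this mean by $o(1)$, because $\Pr[g\notin\Omega]\le e^{-m}$ and $|P(x)|=\mathcal O(\sqrt m\,(|x|/\sqrt m)^s)$. The Gaussian concentration inequality now gives
$$\Pr[P(w')\le-2\tau\mid w]\le e^{-m}+\exp\Big(-\frac{(2\tau(1+\varrho^s)-o(1))^2}{2\sigma^2(\sqrt{2s}+\mathcal O(\sigma))^2}\Big)\le e^{-(2-\varepsilon/2)\Lambda}.$$
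The same argument applies with the two sides exchanged.

By the Schur test, the kernel in (ii) has norm at most $e^{-(2-\varepsilon/2)\Lambda}$ once $D$ is removed from both sides. By (4), restoring $D$ adds at most $2e^{-c\sigma^4m/4}$. This is negligible when $c_1$ is small. ■

Call a set of edges $\alpha$ *leafless* if no vertex lies in exactly one of its edges. Let $V(\alpha)$ be the set of its endpoints.

**Proposition 7** *For all $\varepsilon>0$ and $C\ge1$ there is $\gamma_0>0$ such that for each $\gamma\in(0,\gamma_0]$ there is $\zeta>0$ with the following property. For all large $n$ there are a bipartite graph $E$, with at most $n/3$ vertices on each side and at most $n^{1+\gamma}$ edges, and a random vertex set $U$, such that for $L=\log^Cn$:*

*(a) $U$ always induces at least $n^{1+\gamma(1/2-\varepsilon)}$ edges.*

*(b) Summing over leafless $\alpha\subseteq E$ with $1\le|\alpha|\le L$,*
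$$\sum_\alpha n^{\zeta|\alpha|}\Pr[V(\alpha)\subseteq U]^2\le1.$$

*(c) Every $\alpha\subseteq E$ with $|\alpha|\le L$ has $|V(\alpha)|\ge|\alpha|/2$.*

**Proof** We take $\varepsilon<1/8$, use $n$ vertices on each side, and prove (a) with $3\varepsilon$ in place of $\varepsilon$. The statement follows by replacing $n$ with $\lfloor n/3\rfloor$ and adjusting $\varepsilon$ and $C$.

*Parameters.* Apply Lemma 6 with $s\ge C+2$. Put
$$H=n^{\varepsilon/50},\quad m=\Big\lfloor\frac{\log H}{2C_1}\Big\rfloor,\quad d=4n^\gamma,\quad\Lambda=\frac{\log d}{2-2\varepsilon},\quad\theta=e^{-\varepsilon\Lambda}=d\,e^{-(2-\varepsilon)\Lambda}.$$
Choose $\gamma_0$ so that $\Lambda\le c_1m$ and $d\le\sqrt H$ for large $n$. Then $dK\le H$ and $\theta^{-1}\le d\le\theta^{-2/\varepsilon}$. Let $j_0=\lceil10\log H/\log(1/\theta)\rceil$, which is bounded as $n$ grows.

*The graph.* Give each vertex $i$ an independent Gaussian point $w_i$. Include each left–right pair independently with probability $dK(w_i,w_j)/n$. Independently draw $(S,S')$. Let $U$ consist of the left vertices with $w_i\in S$ and the right vertices with $w_j\in S'$.

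The number of edges has mean at least $2n^{1+\gamma}$ and variance $\mathcal O(nH^2)$. For $j\le j_0$, the expected number of $j$-cycles is at most $d^{j-2}H^2\le n^{0.4}H^2$. The probability that (c) fails is at most
$$\sum_{1\le v\le L}(2n)^v\,(v^2H/n)^{2v}=o(1).$$
So with probability $1-o(1)$ we can delete edges to obtain a graph $E$ that satisfies (c), has exactly $\lfloor n^{1+\gamma}\rfloor$ edges, and has no cycle of length at most $j_0$.

*Counting common subgraphs.* Work in the graph before deletion. Let $X_j$ be the sum of $\Pr[V(\alpha)\subseteq U]^2$ over leafless $\alpha$ with $j$ edges, all of whose components have more than $j_0$ edges. Then $\mathbb EX_j$ is the expected number of such subgraphs inside $U_1\cap U_2$, for two independent copies of $(S,S')$.

Fix two copies that satisfy Lemma 6(ii). The kernel $K_*=d\,K[S_1\cap S_2,S_1'\cap S_2']$ is bounded by $H$ and has operator norm at most $\theta$. Consider a path with $l$ edges and fixed endpoints. Integrating the product of $K_*$ along the path over its interior vertices gives at most $H^2\theta^{l-2}\le H^4\theta^l$. For $l=1$ this is immediate. For $l\ge2$, bound the two end factors in $L^2$ and the others in operator norm.

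A connected leafless graph with $j$ edges and $j-x$ vertices is a union of at most $3x+1$ internally disjoint paths, possibly closed. Their endpoints are its vertices of degree at least three, or one arbitrary vertex if it is a cycle. Its expected number of copies in $U_1\cap U_2$ is thus at most $n^{-x}H^{12x+4}\theta^j$.

There are at most $2\cdot4^jj^{2x+2}$ such bipartite graphs up to side-preserving isomorphism: choose a rooted spanning tree, the side of its root, and $x+1$ further edges. For $j_0<j\le L$, the expected number of connected leafless subgraphs with $j$ edges is therefore at most
$$2\cdot4^jj^2H^4\theta^j\sum_{x\ge0}(j^2H^{12}/n)^x\le\theta^{j/2}.$$
Here we used $H\le\theta^{-j/10}$ and $\theta=o(1)$.

These bounds multiply over components, and there are at most $2^j$ lists of component sizes. For pairs of copies that fail Lemma 6(ii), we use the trivial bound $n^{2j}$. Hence
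$$\mathbb EX_j\le(2\sqrt\theta)^j+n^{2j}e^{-c_1m^s}.$$
Since $m^s\gg L\log n$, the sum $\sum_{1\le j\le L}\theta^{-j/4}X_j$ has expectation $o(1)$. Fix a graph for which this sum is at most 1 and the deletion is possible. From now on only $U$ is random.

*Conditioning.* By Lemma 6(i), each edge of $E$ lies inside $U$ with probability at least $\delta=d^{-1/2-2\varepsilon}$. So $U$ induces at least $\delta|E|/2$ edges with probability at least $\delta/2\ge1/d$. Condition $U$ on this event. This gives (a).

The conditioning multiplies each $\Pr[V(\alpha)\subseteq U]^2$ by at most $d^2\le H$. Every nonempty leafless $\alpha\subseteq E$ has more than $j_0$ edges in each component, so $H\le\theta^{-|\alpha|/10}$. Thus (b) holds with weights $\theta^{-|\alpha|/8}$, and $\theta^{-1/8}\ge n^{\varepsilon\gamma/16}$. ■

### 4.4. Lower bounds for semidefinite relaxations

Let $v=f(a_0,b_0)$ and $v'=f(a_1,b_1)$ be the two values in the embedded AND, and put $\beta=\min(v,1-v)$. Under the *null distribution*, the outcomes $(y_e)_{e\in E}$ are independent with mean $v$. Norms and unmarked expectations of functions of $y$ refer to this distribution.

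The functions $\chi_\alpha=\prod_{e\in\alpha}(y_e-v)/\sqrt{v(1-v)}$ form an orthonormal basis. We write $F^{\le D}$ for the part of $F$ with $|\alpha|\le D$. The noise operator $\mathcal N_\rho$ resamples each coordinate with probability $1-\rho$, and so multiplies $\chi_\alpha$ by $\rho^{|\alpha|}$. For functions with symmetric matrix values, put $\langle A,B\rangle=\mathbb E\operatorname{tr}AB$ and $\|A\|_q=(\mathbb E\|A\|_F^q)^{1/q}$.

The general hypercontractivity theorem [O'Donnell (2014), Chapter 10] says that for $q>2$,
$$\|F\|_q^2\le\sum_\alpha\rho_q^{-2|\alpha|}\|\hat F(\alpha)\|_F^2,\qquad\text{where }\rho_q=(q-1)^{-1/2}\beta^{1/2-1/q}\ge\sqrt{\beta/q}.\tag{5}$$
The matrix case follows from the scalar case by the triangle inequality in $L^{q/2}$.

The next lemma says that truncating a PSD-valued function nearly preserves positivity, provided a little noise is added.

**Lemma 8** *Fix $\rho\in(0,1)$. There is $C_0=C_0(\rho,\beta)>2$ such that for every integer $J\ge1$ and every PSD-valued $F$, the truncation $\bar F=F^{\le2J^2}$ satisfies*
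$$\mathbb E\max\big(0,-\lambda_{\min}(\mathcal N_\rho\bar F)\big)\le(2J\rho^J+0.95^J)\,\|\bar F\|_{C_0J}.$$

**Proof** Let $\mathcal N=\mathcal N_{\rho^{1/J}}$. We first claim that for every PSD-valued $A$, the function $A'=\mathcal NA-(\mathcal N\sqrt A)^2$ satisfies
$$0\preceq A'\preceq\mathcal NA,\qquad\|A'\|_2\le0.95\|A\|_2.\tag{6}$$

Normalize so that $\|A\|_2=1$. Let $y'$ be the noisy copy of $y$, and put $X=\sqrt{A(y)}$ and $X'=\sqrt{A(y')}$. Then $A'(y)$ is the conditional variance of $X'$. This gives the first part of (6), and also $A'(y)\preceq\mathbb E[(X'-X)^2\mid y]$. From the first part,
$$\|A'\|_2^2\le\langle A',\mathcal NA\rangle\le\|\mathcal NA\|_2^2\le\langle A,\mathcal NA\rangle.$$
So (6) holds if $\langle A,\mathcal NA\rangle\le0.9$.

Otherwise $\mathcal D:=\mathbb E\|A(y)-A(y')\|_F^2\le0.2$. Write matrices in the eigenbasis of $X$ on the left and that of $X'$ on the right. The scalar inequality $x|x'-x|\le|x'^2-x^2|$ for $x,x'\ge0$ then gives $\|X(X'-X)\|_F\le\|X'^2-X^2\|_F$. Hence $\langle A',A\rangle\le\mathcal D$, and
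$$\|A'\|_2^2\le\langle A',A\rangle+\langle A',\mathcal NA-A\rangle\le\mathcal D+\sqrt{\mathcal D}<0.9.$$
This proves (6).

Now let $A_0(y)$ be the projection onto a bottom eigenvector of $\mathcal N_\rho\bar F(y)$ if its eigenvalue is negative, and zero otherwise. The left side of the lemma equals $-\langle\mathcal N^JA_0,\bar F\rangle$. Put $u_j=\mathcal N\sqrt{A_j}$ and $A_{j+1}=\mathcal NA_j-u_j^2$. Then
$$\mathcal N^JA_0=A_J+\sum_{j<J}\mathcal N^{J-1-j}(u_j^2).$$
By (6), $\|A_J\|_2\le0.95^J$ and $\|\sqrt{A_j}\|_2^2=\mathbb E\operatorname{tr}A_j\le1$.

Let $p=C_0J$ and $\frac1p+\frac1q=\frac12$. Since $\log(1/\rho_q)=\mathcal O_\beta(1/p)$, we can choose $C_0$ so that $\rho^{1/J}\le\rho_q$ for all $J$. Fix $u=u_j$ and write $u=u_{\rm lo}+u_{\rm hi}$, where $u_{\rm lo}=u^{\le J^2}$. Then $\|u_{\rm hi}\|_2\le\rho^J$, and (5) gives $\|u\|_q,\|u_{\rm lo}\|_q\le1$.

For every $i\ge0$,
$$\langle u_{\rm lo}^2,\mathcal N^i\bar F\rangle=\langle u_{\rm lo}^2,\mathcal N^iF\rangle\ge0,$$
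because $u_{\rm lo}^2$ is PSD-valued and has degree at most $2J^2$. Also $u^2-u_{\rm lo}^2=u\,u_{\rm hi}+u_{\rm hi}u_{\rm lo}$. By Hölder's inequality, $\langle u^2,\mathcal N^i\bar F\rangle\ge-2\rho^J\|\bar F\|_p$. Summing over $j$ and adding the term from $A_J$ proves the lemma. ■

*The instance.* Let $J=\lceil\log^{C+1}n\rceil$ and $L=4J^2$. Apply Proposition 7 with $\varepsilon/2$ in place of $\varepsilon$ and $2C+3$ in place of $C$. Nature presents each edge of $E$ once, with its left endpoint first. In all remaining rounds it presents one spare pair of items outside the graph. The outcomes of those rounds are always independent with mean $v$.

For a set $X$ of vertices of the graph, let $\ell_X$ give the items of $X$ the label $a_1$ or $b_1$, according to their side. All other left and right items, including the spare pair, get $a_0$ or $b_0$. Unused items get a fixed label. The labeling $\ell_X$ predicts $v'$ on edges inside $X$ and $v$ in all other rounds. On an edge $e$ inside $X$, its gain over the constant forecast $v$ is
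$$\Gamma(y_e)=\mathrm{loss}(v,y_e)-\mathrm{loss}(v',y_e).$$
This has positive mean when $y_e$ has mean $v'$.

*The planted distribution.* Draw $U$. Give each vertex an independent mean-zero variable $\xi_i\in\{1,-\beta\}$. Given these, the outcomes are independent. An edge $(i,j)$ inside $U$ has mean $v+(v'-v)\xi_i\xi_j$, which lies in $[0,1]$. Every other edge has mean $v$.

Let $\nu$ be the likelihood ratio. Its coefficient $\hat\nu(\alpha)$ vanishes if $\alpha$ has a leaf. Otherwise $|\hat\nu(\alpha)|\le\mathcal O(1)^{|\alpha|}\Pr[V(\alpha)\subseteq U]$. By Proposition 7(b), for large $n$,
$$\sum_{1\le|\alpha|\le L}n^{\zeta|\alpha|/2}\,\hat\nu(\alpha)^2\le1.\tag{7}$$

By (5) and (7), $\|\nu^{\le L}\|_L\le\sqrt2$. So every matrix polynomial $Q$ of degree at most $L/2$ satisfies
$$\mathbb E_\nu\|Q\|_F^2=\mathbb E\big[\nu^{\le L}\|Q\|_F^2\big]\le\sqrt2\,\|Q\|_{2L/(L-1)}^2=\mathcal O(\|Q\|_2^2).\tag{8}$$
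The last step uses (5), where now $\rho_q^{-2}=\frac{L+1}{L-1}\beta^{-1/L}$.

**Proof of Theorem 2** Nature draws the outcomes from the null distribution. Both losses are proper, so no forecaster has smaller expected loss than the constant forecast $v$.

Let $\mathcal K'\subseteq\mathcal K$ be the set of PSD matrices in the affine hull of the matrices $B_X:=B_{\ell_X}$. For $Y\in\mathcal K'$, let $z_e(Y)\in[0,1]$ be the mass that $\mu_e(Y)$ gives to $(a_1,b_1)$. The expected regret is at least $\mathbb E\,\mathrm{val}(y)$, where
$$\mathrm{val}(y)=\sup_{Y\in\mathcal K'}\sum_{e\in E}\Gamma(y_e)z_e(Y).$$
We have $0\le\mathrm{val}\le\mathcal O(|E|)$. By the Efron–Stein inequality, the variance of $\mathrm{val}$ is $\mathcal O(|E|)$.

*Normalization.* Append a diagonal entry 1 to every matrix, and let $\mathrm{mass}(Y)$ read this entry. Each $z_e$ now extends linearly to the span of the $B_X$. If $Y$ is PSD, lies in this span, and has positive mass, then $Y/\mathrm{mass}(Y)\in\mathcal K'$.

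Restrict to the orthogonal complement of the common kernel of the $B_X$. Apply a congruence that takes the matrix of largest determinant in their convex hull to the identity. These operations preserve positivity. First-order optimality of the determinant gives $\|B_X\|_F\le\operatorname{tr}B_X\le N+1$.

*A truncated planted solution.* Choose a constant $\rho\in(0,1)$ such that $\Gamma(y_e)$ has mean $\Gamma_0>0$ when $y_e$ has mean $\rho v'+(1-\rho)v$. Let $p=C_0J$ be as in Lemma 8, and put $\pi=(\beta/p)^2$.

Let $U_0$ contain each vertex independently with probability $\pi$. Define a *thinned* planted distribution by using $U\cap U_0$ in place of $U$, and let $X=\{i\in U\cap U_0:\xi_i=1\}$. Put
$$F(y)=\mathbb E_{U,U_0,\xi}\big[B_X\cdot\nu(y\mid U,U_0,\xi)\big],$$
where the last factor is the conditional likelihood ratio in the thinned model. This function is PSD-valued. Let $\bar F=F^{\le2J^2}$.

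We show that $\|\bar F\|_p=\mathcal O(N)$. Define
$$\Sigma=\sum_{|\alpha|\le2J^2}(p/\beta)^{|\alpha|}\|\hat F(\alpha)\|_F^2,\qquad Q=\sum_{|\alpha|\le2J^2}(p/\beta)^{|\alpha|}\hat F(\alpha)\chi_\alpha.$$
Let $Q_{U_0}$ keep the terms of $Q$ with $V(\alpha)\subseteq U_0$. Given $(U,U_0,\xi)$, the mean of $Q$ in the thinned model equals the mean of $Q_{U_0}$ in the original planted model. By (8) and Proposition 7(c),
$$\Sigma=\langle F,Q\rangle\le(N+1)\big(\mathbb E_{U_0}\mathbb E_\nu\|Q_{U_0}\|_F^2\big)^{1/2}\le\mathcal O(N)\Big(\sum_\alpha\pi^{|V(\alpha)|}\|\hat Q(\alpha)\|_F^2\Big)^{1/2}\le\mathcal O(N)\sqrt\Sigma.$$
So (5) gives $\|\bar F\|_p\le\sqrt\Sigma=\mathcal O(N)$.

Now set
$$\delta(y)=n^{-2}+\max\big(0,-\lambda_{\min}(\mathcal N_\rho\bar F(y))\big),\qquad Y(y)=\mathcal N_\rho\bar F(y)+\delta(y)I.$$
The matrix $Y(y)$ is PSD, lies in the span of the $B_X$, and has positive mass. Since $J\gg\log N+\log n$, Lemma 8 gives $\mathbb E\delta\le2n^{-2}$.

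*Its value.* For every $y$,
$$\mathrm{mass}(Y(y))\,\mathrm{val}(y)\ge\sum_e\Gamma(y_e)\,z_e(Y(y)).\tag{9}$$

The function $\mathrm{mass}(F)$ is the likelihood ratio of the thinned model. It has mean 1, and its coefficients are no larger in absolute value than those of $\nu$. By (7), $\|\mathrm{mass}(\mathcal N_\rho\bar F)-1\|_2\le1$. Cauchy–Schwarz then bounds the expectation of the left side of (9) by $\mathbb E\,\mathrm{val}+\mathcal O(\sqrt{|E|})$.

Since $\Gamma(y_e)$ has degree one, truncation does not affect the expectation of the right side. That expectation is
$$\Gamma_0\sum_e\Pr[e\subseteq X]\pm\mathcal O(1)=\Omega\big(\pi^2n^{1+\gamma(1/2-\varepsilon/2)}\big),$$
by Proposition 7(a). We may assume $\varepsilon<1/2$. Since $1/\pi$ is polylogarithmic and $\sqrt{|E|}\le n$, we conclude that $\mathbb E\,\mathrm{val}\ge n^{1+\gamma(1/2-\varepsilon)}$ for large $n$. ■

### 4.5. A planted testing problem

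**Proof of Theorem 3** Use the instance of Section 4.4, with its null and unthinned planted distributions. We may assume $\varepsilon<1/2$. By (7), $\|\nu^{\le L}-1\|_2^2\le n^{-\zeta/2}$. This is the first assertion.

Run the forecaster, and let $W$ be its total gain over the constant forecast $v$. Declare "planted" if $W\ge n$. For both losses and every $q$, an outcome $y$ with mean $v$ satisfies
$$\mathbb E\exp\big(\mathrm{loss}(v,y)-\mathrm{loss}(q,y)\big)\le1.$$
This is immediate for log loss, and follows from Hoeffding's lemma for square loss. So the test errs with probability at most $e^{-n}$ under the null distribution.

In the planted case, condition on $U$, and let $M\ge n^{1+\gamma(1/2-\varepsilon/2)}$ be the number of edges it induces. Take $X=\{i\in U:\xi_i=1\}$. The gain of $\ell_X$ over the constant forecast has mean $\Omega(M)$. Its variance is $\mathcal O(nM)$, because disjoint edges contribute independently. So this gain is $\Omega(M)$ with probability $1-o(1)$. The forecaster's regret is $o(M)$, and therefore $W\ge n$. ■

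This difficulty does not require a misspecified model. Take $f(a,b)=\frac12+\frac{ab}4$ on the labels $\{-1,0,1\}$, with $v=\frac12$ and $v'=\frac34$. The proof works unchanged when the $\xi_i$ are uniform signs. The planted outcomes are then drawn exactly from the table, under the labeling $\ell(i)=\xi_i\mathbf 1[i\in U]$.
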